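\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\deq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Finiteness Results for Perfect Mixed Codes\\ with Bounded Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed code uses alphabets of at least two different sizes, and is
perfect if it attains the sphere-packing bound. The only known perfect
mixed codes that correct several errors have radius two and need an
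alphabet that grows with the length. We show that over alphabets of
bounded size, only finitely many perfect mixed codes have odd radius
$e\geq3$, and only finitely many have a radius exceeding their number
of distinct alphabet sizes. In the first case the length is at most
$C_eq^4$, where $q$ is the largest alphabet size. The second case uses
the Subspace Theorem and gives no explicit bound. In particular, over
alphabets of fewer than $120$ symbols, only finitely many perfect mixed
codes correct three or more errors. The codes need not be linear, and
the alphabet sizes need not be prime powers.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the cells of a memory hold different numbers of levels, the
natural codes are \emph{mixed}: each coordinate has its own alphabet.
Yehezkeally, Al~Kim, Puchinger and Wachter-Zeh \cite{YAPW} bounded the
size of such codes over alphabets of bounded size. In particular, they
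evaluated the sphere-packing bound through the power sums of the
numbers $q_i-1$, where $q_i$ is the size of the $i$th alphabet. We ask
when that bound can be attained, that is, when a \emph{perfect} code
exists.

For a single fixed alphabet the answer is classical. Apart from binary
repetition codes, only finitely many perfect codes have radius
$e\geq2$. This line of work began with Shapiro and Slotnick
\cite{ShaSlo}. Prime-power alphabets were settled in \cite{Tie,ZinLeo},
and other alphabets were treated in \cite{Ban,Reu,Bes,Hon}; see
\cite{Ben} for the present state of the case $e=2$.

Much less is known for mixed alphabets. Perfect codes of radius one are
plentiful \cite{HerSch,Lin}. Etzion and Greenberg \cite{EtzGre}
constructed a family of radius two, in which one alphabet grows with
the length. According to \cite{Etz25} it is the only known family of
that radius, and we know of no example with $e\geq3$. In the other
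direction, Heden \cite{Hed} extended Lloyd's theorem to mixed codes,
and further necessary conditions appear in
\cite{Reu,vWe,EtzGre,Etz25}; see \cite[Ch.~7]{Etz22} for a survey. Shi,
Wang and Sol\'e \cite{ShiWanSol} recently studied perfect codes in a
class of association schemes that includes mixed spaces. To our
knowledge, no general counterpart of the classical finiteness theorem
has been proved for any radius $e\geq2$.

The difficulty is that the classical arguments concern polynomials in
one variable. With $k$ alphabet sizes, the size of a ball and the Lloyd
polynomial both depend on $k$ variables. For example, for every
$r\equiv5\pmod 6$, the space with $(2^r+4)/6$ binary and
$(5\cdot2^r+8)/42$ octal coordinates has radius-two balls of size
$2^{2r-1}$. Hence the sphere-packing condition, which is all that
\cite{ShaSlo} needed, can hold infinitely often over fixed alphabets.

Section~\ref{sec:contr} lists our results and Section~\ref{sec:prelim}
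fixes notation. Section~\ref{sec:nec} recalls the known necessary
conditions in the form we use. The two main theorems are proved in
Section~\ref{sec:bounds}, with auxiliary proofs deferred to the
appendix. Section~\ref{sec:conc} applies them to specific alphabets and
states what remains open.

\section{Main contribution}\label{sec:contr}

All results concern spaces with at least two distinct alphabet sizes,
and codes with at least two words.
\begin{enumerate}[label=(\roman*)]
\item
A perfect code of odd radius $e\geq3$ has length at most $C_eq^4$,
where $q$ is the largest alphabet size and $C_e$ depends only on $e$
(Theorem~\ref{thm:odd}). Following Bannai \cite{Ban}, we compare the
Lloyd polynomial with a Hermite polynomial. The new obstruction is a
variance that is positive exactly when the space is mixed.

\item
Over alphabets of bounded size, a sufficiently long perfect code of
even radius $e$ needs at least $e$ distinct alphabet sizes. Moreover,
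for any fixed $\eps>0$, at least $e$ sizes must each occur on
$n^{1-\eps}$ or more of the $n$ coordinates (Theorem~\ref{thm:even}).
The proof combines the sphere-packing and Lloyd conditions through the
Subspace Theorem, and is ineffective.

\item
Consequently, there are only finitely many perfect mixed codes of
radius at least three over any three fixed alphabet sizes. The same
holds over all alphabets of size below $120$, and over all alphabets
whose sizes are powers of two up to $2^{12}$
(Corollary~\ref{cor:small}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Let $\cQ\deq\prod_{i=1}^n\Z/q_i\Z$ with the Hamming metric, where
$2\leq q_1\leq\dots\leq q_n$. \emph{We assume throughout that
$q_1<q_n$.} Put
\[
a_i\deq q_i-1,\qquad \ba\deq(a_1,\dots,a_n),\qquad N\deq\sum_i a_i .
\]
Let $B_e$ be the ball of radius $e\geq1$ around $0$. A code
$C\subseteq\cQ$ with $|C|\geq2$ is \emph{$e$-perfect} if the balls
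$c+B_e$, $c\in C$, partition $\cQ$. Its minimum distance is then at
least $2e+1$, and $|B_e|$ divides $|\cQ|$.

Define polynomials in $p=(p_1,p_2,\dots)$ by
\[
\sum_{r\geq0}E_r(p)\frac{z^r}{r!}
=\exp\Bigl(\sum_{j\geq1}\frac{(-1)^{j-1}}{j}p_jz^j\Bigr).
\]
If $p_j$ has weight $j$, then $E_r$ is homogeneous of weight $r$.
Writing $\partial_j$ for $\partial/\partial p_j$, we have
\begin{equation}\label{eq:der}
\partial_jE_e=\kappa_jE_{e-j},\qquad
\kappa_j\deq\frac{(-1)^{j-1}e!}{j\,(e-j)!}.
\end{equation}
Also $E_r(s,0,0,\dots)=s^r$, while $H_r(s)\deq E_r(s,1,0,\dots)$ is the
monic Hermite polynomial for the standard normal distribution. Its
roots are real and simple, and
\begin{equation}\label{eq:herm}
H_{r+1}=sH_r-rH_{r-1},\qquad H_r'=rH_{r-1}.
\end{equation}
By a theorem of Schur \cite{Sch}, $H_r$ is irreducible over $\Q$ for
every even $r\geq4$.

For $x\in\Omega\deq\prod_i\{-1,a_i\}$, define the integers
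\[
p_j(x)\deq\sum_i x_i^j-(-1)^j .
\]
The coefficient of $z^e$ in $(1-z)^{-1}\prod_i(1+x_iz)$ is
\begin{equation}\label{eq:lloyd}
\sum_{|I|\leq e}\ \prod_{i\in I}x_i=\frac{E_e(p(x))}{e!}.
\end{equation}
This is the Lloyd polynomial of $\cQ$. At $x=\ba$ it equals $|B_e|$,
which is a closed form of the recursion in \cite{YAPW}.

The polynomial $\beta_j(a)\deq(a^j-(-1)^j)/(a+1)$ has integer
coefficients. For $j\geq1$ it is monic of degree $j-1$, and
$0\leq\beta_j(a)\leq a^{j-1}$ when $a\geq1$. Since
$x^j=\beta_j(a)x+a\beta_{j-1}(a)$ for $x\in\{-1,a\}$,
\begin{equation}\label{eq:linear}
\begin{aligned}
p_j(x)&=\mu_j+\sum_i\beta_j(a_i)x_i,\\
\mu_j&\deq\sum_i a_i\beta_{j-1}(a_i)-(-1)^j .
\end{aligned}
\end{equation}
In particular $\mu_1=1$ and $\mu_2=N-1$.

Finally, $\bbE$, variances and covariances refer to the product measure
on $\Omega$ in which $x_i=a_i$ with probability $1/q_i$. Thus
$\bbE x_i=0$ and $\bbE x_i^2=a_i$.

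\section{Necessary conditions}\label{sec:nec}

The first lemma is Lloyd's theorem for mixed codes \cite{Hed}, stated
in terms of Delsarte's dual distribution \cite{Del}.

\begin{lemma}\label{lem:lloyd}
If $\cQ$ contains an $e$-perfect code, then there is a probability
measure $w$ on $\Omega$ such that:
\begin{enumerate}
\item $w(\ba)=1/|B_e|$, and $E_e(p(x))=0$ at every other point $x$ of
the support of $w$;
\item $\sum_xw(x)g(x)=\bbE g$ for every polynomial $g(x_1,\dots,x_n)$
of degree at most $2e$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give each character $\chi=(\chi_i)$ of $\cQ$ the mass
$|\sum_{c\in C}\chi(c)|^2/(|C||\cQ|)$, and move this mass to the point
$x\in\Omega$ with $x_i=\sum_{s\neq0}\chi_i(s)$. This defines $w$. Only
the trivial character is sent to $\ba$, and its mass is
$|C|/|\cQ|=1/|B_e|$.

The sum of $\chi$ over the words with support $I$ is
$\prod_{i\in I}x_i$. For nontrivial $\chi$, the partition of $\cQ$
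therefore gives $E_e(p(x))\sum_{c\in C}\chi(c)=0$, which proves the
first part.

By orthogonality of characters, $\sum_xw(x)\prod_{i\in I}x_i$ is
$1/|C|$ times the number of pairs $(c,c')\in C^2$ with $\supp(c-c')=I$.
It equals $1$ for $I=\emptyset$ and $0$ for $1\leq|I|\leq2e$, as does
$\bbE\prod_{i\in I}x_i$. On $\Omega$ these monomials span the
polynomials of degree at most $2e$.
\end{IEEEproof}

The next conditions are also known in essence; see \cite{vWe,Etz25} for
the first two and \cite{Hed} for the third. Only the first is needed
for the main theorems.

\begin{lemma}\label{lem:div}
Suppose that $\cQ$ contains an $e$-perfect code.
\begin{enumerate}
\item All $q_i$ are congruent modulo $e+1$. Hence $e<q_n$.
\item If $e\geq3$ and two sizes $q,q'$ each occur at least twice, then
$\binom{e+2}{2}$ divides $(q-q')^2$.
\item A prime dividing some $q_i$ divides all but at most $e-1$ of
$q_1,\dots,q_n$.
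\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \cite[Cor.~3]{Etz25}, if $1\leq k\leq e+1$ and $I$ is any set of
$n-e+k-1$ coordinates, then $\binom{e+k}{k}$ divides the $k$th
elementary symmetric function of $(a_i)_{i\in I}$. For the first part,
take $k=1$ and exchange one coordinate. For the second, take $k=2$,
extend a fixed set of $n-e-1$ coordinates by pairs of sizes $(q,q)$,
$(q,q')$ and $(q',q')$, and form the second difference.

For the third part, let $\ell$ be the prime, put
$I_0\deq\{i:\ell\nmid q_i\}$, and consider functions
$\cQ\to\Z/\ell\Z$. Let $J_i$ be the operator that sums over the $i$th
coordinate, and put $A_I\deq\prod_{i\in I}(J_i-1)$ and
$A\deq\sum_{|I|\leq e}A_I$. If $f$ is the indicator of the code, then
the functions $A_If$ with $|I|\leq e$ are the indicators of a partition
of $\cQ$ into nonempty sets. So $Af$ is constant, and hence so is
$A^\ell f$. Since $(J_i-1)^\ell=q_i^{\ell-1}J_i-1$,
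\[
A^\ell f=\sum_{|I|\leq e}(-1)^{|I\setminus I_0|}A_{I\cap I_0}f .
\]
Here $A_{\{i\}}f$ has coefficient $0$ for $i\notin I_0$, whereas $A_If$
has coefficient $1$ for any $e$-subset $I$ of $I_0$. Therefore
$|I_0|<e$.
\end{IEEEproof}

\section{Bounds on the length}\label{sec:bounds}

\subsection{Odd radius}

For odd $e$, the zeros of the Lloyd polynomial have a branch that
corresponds to the root $0$ of $H_e$. We show that the integer $p_1$ is
constant on the typical part of this branch. A second linear function
of $x$ is then almost constant there, and this contradicts
Lemma~\ref{lem:lloyd}.

\begin{theorem}\label{thm:odd}
For every odd $e\geq3$ there is a constant $C_e$ such that, if
$q_1<q_n$ and $\cQ$ contains an $e$-perfect code, then
\[
n\leq\sum_{i=1}^n(q_i-1)\leq C_e\,q_n^4 .
\]
\end{theorem}
\begin{IEEEproof}
Write $e=2m+1$ and $q=q_n$. Suppose there is a sequence of such spaces
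with $q^4/N\to0$, and take $w$ from Lemma~\ref{lem:lloyd}. Implied
constants depend only on $e$, and all estimates are uniform in $x$. Put
\[
\eta\deq q/\sqrt N,\qquad \omega\deq(N/q^4)^{1/(4e)} .
\]
Then $\omega\to\infty$ and $\omega^eq^2/\sqrt N\to0$.

\emph{Step 1: linear forms.}
For $1\leq j\leq e$ let
\[
U_j\deq\frac{p_j-\mu_j}{q^{j-1}\sqrt N},\qquad U\deq U_1,\qquad
R\deq\Bigl(\sum_jU_j^2\Bigr)^{1/2}.
\]
By \eqref{eq:linear}, $U_j$ is a linear form in $x$ with coefficients
in $[0,N^{-1/2}]$. Its variance is at most $1$, with equality for $U$.

Put $b\deq\sum_ia_i^2/N\in[1,q]$ and $\gamma\deq b-1$, so that
$\mu_3=\gamma N+1$. Because $q_1<q_n$, the number
\[
\sigma\deq\Bigl(\sum_ia_i(a_i-b)^2\Bigr)^{1/2}
\]
is positive. For $2\leq j\leq e$ let
\[
D_j\deq\frac{1}{q^{j-2}\sigma}\sum_i\bigl(\beta_j(a_i)-\beta_j(b)\bigr)x_i .
\]
Since $\beta_j'=O(q^{j-2})$ on $[1,q]$, we have $\bbE D_j^2=O(1)$. The
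form $D_2=\sum_i(a_i-b)x_i/\sigma$ has variance $1$ and is uncorrelated
with $U$.

We have $\beta_3(a)-\gamma\beta_2(a)=a(a-b)+b$. So the covariance of
$p_3-\gamma p_2$ with $D_2$ is
$\sum_ia_i^2(a_i-b)^2/\sigma\geq\sigma$. Hence there are reals
$c,c',\rho$ with
\begin{equation}\label{eq:Y}
p_3-\gamma p_2=c+c'U+\rho Y,\qquad\rho\geq\sigma,
\end{equation}
where $Y$ is a linear form of variance $1$, uncorrelated with $U$.

For $r\geq2$ we have $\bbE|x_i|^r\leq a_i^{r-1}$, so the $r$th cumulant
of $x_i$ is $O(a_iq^{r-2})$. Consider the joint cumulant of $r$ forms,
$2\leq r\leq2e$, of which at most two are $Y$ and the others are among
the $U_j$. Bound the coefficients of $r-2$ of the $U_j$ by $N^{-1/2}$,
and apply the Cauchy--Schwarz inequality to the remaining two forms.
This shows that the cumulant is $O(\eta^{r-2})$. Expanding moments in
cumulants, we get
\begin{gather}
\bbE\bigl[(1+R^2)^{m+1}(1+Y^2)\bigr]=O(1),\label{eq:mom1}\\
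\bbE[U^rY^k]\to\bbE[G^r]\,\bbE[G^k]\quad(r<e,\ k\leq2),\label{eq:mom2}
\end{gather}
where $G$ is a standard normal variable. These polynomials have degree
at most $e+3\leq2e$, so both statements also hold under $w$.

\emph{Step 2: the middle branch.}
Call $x\in\supp w$ \emph{typical} if $R(x)\leq\omega$. The point $\ba$
is not typical, since $U(\ba)=\sqrt N$. So a typical point satisfies
$E_e(p)=0$, and also
\begin{equation}\label{eq:typ}
\begin{gathered}
p_2=N+O(\omega q\sqrt N),\quad p_3=\gamma N+O(\omega q^2\sqrt N),\\
p_j=O(q^{j-2}N)\quad(j\geq3).
\end{gathered}
\end{equation}
Dividing $E_e(p)=0$ by $N^{e/2}$ gives $H_e(U)=O(\omega^e\eta)=o(1)$.
Thus $U$ lies within $o(1)$ of a root of $H_e$. Let $\Gamma$ be the set
of typical points for which that root is $0$.

Put $h(s)\deq H_e(s)/(sH_e'(0))$, a polynomial of degree $2m$. At
typical points, $h(U)$ is the indicator of $\Gamma$ up to $o(1)$. At
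the other points of $\supp w$, for $k\leq2$,
\[
h(U)Y^k=O\bigl(\omega^{-2}(1+R^2)^{m+1}(1+Y^2)\bigr).
\]
The polynomial $h^2-h$ is $H_e$ times a polynomial of degree $e-2$. By
orthogonality, $\alpha\deq\bbE h(G)=\bbE h(G)^2>0$. Now \eqref{eq:mom1}
and \eqref{eq:mom2} show that $\sum_{x\in\Gamma}w(x)Y(x)^k$ tends to
$\alpha,0,\alpha$ for $k=0,1,2$, respectively. Therefore
\begin{equation}\label{eq:spread}
\sum_{x,x'\in\Gamma}w(x)w(x')\bigl(Y(x)-Y(x')\bigr)^2\to2\alpha^2>0 .
\end{equation}

\emph{Step 3: $p_1$ is constant on $\Gamma$.}
Let $p$ be a real vector that satisfies \eqref{eq:typ} and
$p_1=o(\sqrt N)$. Put $\pi_j\deq p_j/p_2^{j/2}$ and
$\zeta\deq|\pi_1|+\eta=o(1)$. Then $\pi_j=O(\zeta^{|j-2|})$ for all
$j$, and $|j-2|$ has the parity of $j$. Keeping the lowest-order terms
in the definition of $E_r$, we get
\begin{equation}\label{eq:exp}
\begin{aligned}
E_{2r}(p)&=H_{2r}(0)\,p_2^r\bigl(1+O(\zeta^2)\bigr),\\
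E_{2r+1}(p)&=(2r+1)H_{2r}(0)\,p_2^{r+1/2}\\
&\qquad\cdot\bigl(\pi_1-\tfrac{2r}{3}\pi_3+O(\zeta^3)\bigr),
\end{aligned}
\end{equation}
where $H_{2r}(0)\neq0$. On $\Gamma$, the equation $E_{2m+1}(p)=0$ first
gives $\zeta=O(\eta)$. Then, since $p_3/p_2=\gamma+o(1)$ by
\eqref{eq:typ}, it gives
\[
p_1=\frac{2m}{3}\cdot\frac{p_3}{p_2}+O\Bigl(\frac{q^3}{N}\Bigr)
=\frac{2m}{3}\gamma+o(1).
\]
As $p_1$ is an integer, it is eventually constant on $\Gamma$.

\emph{Step 4: the contradiction.}
Take $x,x'\in\Gamma$, and let $\Delta$ denote the difference between
the values at these two points. Since $\Delta p_1=0$, we have
$\Delta p_j=q^{j-2}\sigma\Delta D_j$ for $j\geq2$. The estimates of
Step~3 for $\zeta$, $p_1$ and $p_3/p_2$ hold along the whole segment
from $p(x)$ to $p(x')$. On it, \eqref{eq:der} and \eqref{eq:exp} give
$\partial_3E_e\neq0$ and
\begin{align*}
\frac{\partial_2E_e}{\partial_3E_e}
&=-\frac32\Bigl(p_1-\frac{2(m-1)}{3}\cdot\frac{p_3}{p_2}\Bigr)+o(1)\\
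&=-\gamma+o(1),\\
\frac{\partial_jE_e}{\partial_3E_e}
&=O(N^{-(j-3)/2})=o(q^{2-j})\qquad(j\geq4).
\end{align*}
Now $E_e$ vanishes at both ends of the segment. By the mean value
theorem and \eqref{eq:Y},
\[
\rho|\Delta Y|=|\Delta p_3-\gamma\Delta p_2|
\leq o(\sigma)\sum_{j=2}^e|\Delta D_j| .
\]
Recall that $\rho\geq\sigma$ and $\sum_xw(x)D_j(x)^2=O(1)$. So the sum
in \eqref{eq:spread} tends to $0$, a contradiction.
\end{IEEEproof}

The proof uses nothing beyond the measure $w$. Hence, for odd $e\geq3$,
the same bound holds for mixed orthogonal arrays of strength $2e$ with
exactly $|B_e|$ rows, that is, those attaining Rao's bound
(see \cite{MukWu}). Indeed, evaluating the characters of weight at most
$e$ on the rows gives a square matrix with orthogonal columns of equal
norm, and hence with orthogonal rows. Compare a fixed row with a
uniformly random row, and set $x_i=a_i$ where they agree and $x_i=-1$
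elsewhere. The law of $x$ has both properties in
Lemma~\ref{lem:lloyd}.

\subsection{Even radius}

For even $e$ there is no middle branch. Instead we use the fact that,
over bounded alphabets, $|B_e|$ has only small prime factors. We need
two tools, whose proofs are in the appendix.

The first is Diophantine. Let $t\to\infty$ be a sequence of positive
integers whose prime factors lie in a fixed finite set $S$. All other
sequences have the same index set as $t$.

\begin{definition}
Bounded sequences $v_1,\dots,v_r$ are \emph{digits} if for each $j$
there is a fixed polynomial $F_j$ with algebraic coefficients such that
$v_j+F_j(t,v_1,\dots,v_{j-1})$ is a sequence of integers.
\end{definition}

\begin{theorem}\label{thm:digit}
Let $v_1,\dots,v_r$ be digits, and let $g$ be a polynomial with
algebraic coefficients. If $g(v_1,\dots,v_r)=O(t^{-\delta})$ for some
$\delta>0$, then $g(v_1,\dots,v_r)=0$ at all but finitely many indices.
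\end{theorem}

The second tool produces digits from the equations for a perfect code.
Fix a real algebraic number $\xi$ and $\gamma_2\in\{0,1\}$ such that
\begin{equation}\label{eq:cj}
c_j\deq\partial_jE_e(\xi,\gamma_2,0,\dots,0)\neq0\quad(1\leq j\leq e).
\end{equation}
Put $\gamma_1\deq0$ and $y_1\deq\xi$. Take indeterminates $\gamma_j$
($3\leq j\leq e$), $y_j$ ($2\leq j\leq e$) and $v_j$ ($1\leq j\leq e$)
of weights $j-2$, $j-1$ and $j$, and define $d_0,\dots,d_e$ by
\[
E_e\bigl((\gamma_jT^2+y_jT+v_j)_{j=1}^e\bigr)=\sum_{j=0}^ed_jT^{e-j}.
\]
Then $d_0=E_e(\xi,\gamma_2,0,\dots,0)$, and $d_j$ is homogeneous of
weight $j$. For $1\leq j<e$,
\begin{equation}\label{eq:dj}
d_j=c_{j+1}y_{j+1}+c_jv_j+\Psi_j,
\end{equation}
where $\Psi_j$ involves only the $\gamma_i$ and those $y_i,v_i$ of
weight less than $j$.

Given values $\tau$, $p=(p_1,\dots,p_e)$ and
$\gamma=(\gamma_3,\dots,\gamma_e)$, the system
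\begin{equation}\label{eq:sys}
\begin{gathered}
p_j=\gamma_j\tau^2+y_j\tau+v_j\quad(1\leq j\leq e),\\
d_1=\dots=d_{e-1}=0
\end{gathered}
\end{equation}
therefore has a unique solution, found in the order
$v_1,y_2,v_2,\dots,y_e,v_e$. This recursion expresses $y_j$ as a
polynomial over $\Q(\xi)$ in $\gamma$ and $v_1,\dots,v_{j-1}$. It also
gives
\[
y_j=Y_j(\tau;p;\gamma),
\]
where $Y_j$ is a polynomial over $\Q(\xi)$, homogeneous of weight $j-1$
when $\tau$ has weight $1$ and $p_i$ has weight $i$.

\begin{lemma}\label{lem:bounded}
Let $\tau\to\infty$, $p$ and $\gamma$ be real sequences such that
$\gamma$ is bounded, $p_j=\gamma_j\tau^2+O(\tau)$ for all $j$,
$p_1/\tau\to\xi$, and $E_e(p)=d_0\tau^e$. Then the solution of
\eqref{eq:sys} is bounded.
\end{lemma}

\begin{lemma}\label{lem:h}
Let $e\geq4$ be even and $\gamma_2=1$. Then
$h(s)\deq Y_e(1;(s,1,0,\dots,0);0)$ is a nonzero odd polynomial of
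degree less than $e$.
\end{lemma}

We also need an extension of Schur's theorem. For even $e$, define
$K_e$ by $K_e(s^2)=H_e(s)$.

\begin{lemma}\label{lem:irr}
Let $e\geq6$ be even, and let $\theta>0$ satisfy $\theta^e\in\Q$. Then
$K_e$ is irreducible over $\Q(\theta)$.
\end{lemma}

\begin{theorem}\label{thm:even}
For every $q$ and every $0<\eps<1$ there is an $n_0$ with the following
property. Suppose that $q_1<q_n\leq q$, that $n\geq n_0$, and that
$\cQ$ contains an $e$-perfect code with $e$ even. Then at least $e$
distinct alphabet sizes each occur on at least $n^{1-\eps}$
coordinates.
\end{theorem}
\begin{IEEEproof}
Call such a size \emph{frequent}. Suppose there are counterexamples
with $n\to\infty$. By Lemma~\ref{lem:div} we have $e<q$. So we may pass
to a subsequence on which $e$ and the set of frequent sizes are fixed.
There are at most $e-1$ frequent sizes, and they occupy all but
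$O(n^{1-\eps})$ coordinates. Implied constants may now depend on $q$.
Take $w$ from Lemma~\ref{lem:lloyd}, and note that $w(\ba)\to0$.

\emph{The case $e=2$.}
Let $a+1$ be the frequent size, and put $D\deq\sum_i(a_i-a)x_i$. Its
variance $\sigma^2$ satisfies $1\leq\sigma^2=O(n^{1-\eps})$. By
\eqref{eq:linear}, the equation $E_2=p_1^2-p_2=0$ reads
\[
(2p_1-a+1)^2=4(N-a+D)+(a-1)^2 .
\]
For large $n$, at most one value of $D$ with $|D|\leq n^{1/2-\eps/4}$
makes the right-hand side a square. By Chebyshev's inequality,
$D/\sigma$ is then constant on a set of $w$-measure $1-o(1)$. This is
impossible, because under $w$ it has mean $0$, variance $1$ and a
bounded fourth moment.

From now on $e\geq4$. Fix a monic polynomial $\phi\in\Z[a]$ of degree
$e-1$ such that $\phi(a_i)=0$ whenever $q_i$ is frequent.

\emph{Step 1: digits from the sphere-packing condition.}
Let $S$ be the set of primes up to $q$. Since $|B_e|$ divides $|\cQ|$,
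along a subsequence it is a fixed integer times $t^{2e}$, where the
prime factors of $t$ lie in $S$. So
\[
X\deq(e!\,|B_e|)^{1/e}=\theta t^2
\]
for a fixed $\theta>0$ with $\theta^e\in\Q$. The integers
$P_j\deq p_j(\ba)$ satisfy $P_1>n$, $P_j=O(n)$ and $E_e(P)=X^e$. Hence
$P_1/X\to1$, and $n$ has the order of $t^2$.

For $(\xi,\gamma_2)=(1,0)$, condition \eqref{eq:cj} holds with
$c_j=\kappa_j$, and $d_0=1$. Apply Lemma~\ref{lem:bounded} with
$\tau=X$ and $\gamma=0$, and write $\nu_j,u_j$ for the solution
$y_j,v_j$. Then
\begin{equation}\label{eq:P}
P_j=\nu_jX+u_j,\qquad \nu_1=1,
\end{equation}
where the $u_j$ are bounded and $\nu_j$ is a fixed rational polynomial
in $u_1,\dots,u_{j-1}$. Thus $u_1,\dots,u_e$ are digits, and their
values lie in $\Q(\theta)$.

\emph{Step 2: digits from the Lloyd condition.}
Now put $\tau\deq\sqrt X=\sqrt\theta\,t$. By \eqref{eq:linear}, $\mu_j$
is a fixed integer combination of $1,P_1,\dots,P_{j-1}$. So
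\eqref{eq:P} gives
\[
\mu_j=\gamma_j\tau^2+O(1),\qquad\gamma_1=0,\quad\gamma_2=1,
\]
where each $\gamma_j$ is a fixed rational polynomial in the $u_i$.

Write $\phi=\sum_{j=1}^e\lambda_j\beta_j$ with $\lambda_j\in\Z$ and
$\lambda_e=1$. Each $p_j-\mu_j$ has variance $O(n)$, whereas
\[
\sum_j\lambda_j(p_j-\mu_j)=\sum_i\phi(a_i)x_i
\]
has variance $O(n^{1-\eps})$. By Lemma~\ref{lem:lloyd} and Chebyshev's
inequality, we can choose $x\in\Omega$ for which $p=p(x)$ satisfies
$E_e(p)=0$ and
\begin{equation}\label{eq:small}
p_j-\mu_j=O(\tau),\qquad
\sum_j\lambda_j(p_j-\mu_j)=O(\tau^{1-\eps}).
\end{equation}

Along a subsequence, $p_1/\tau$ converges to a root $\xi$ of $H_e$. By
Schur's theorem $\xi$ has degree $e$, so
$c_j=\kappa_jH_{e-j}(\xi)\neq0$. Lemma~\ref{lem:bounded} applies to the
pair $(\xi,1)$, with $d_0=0$. It shows that the solution $y_j,v_j$ of
\eqref{eq:sys} is bounded. Since
\[
p_j=\gamma_j\theta t^2+y_j\sqrt\theta\,t+v_j
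\]
is an integer, $u_1,\dots,u_e,v_1,\dots,v_e$ are digits.

We have $p_j-\mu_j=y_j\tau+O(1)$. So by \eqref{eq:small} the sum
$\sum_j\lambda_jy_j$, which is a polynomial in these digits, is
$O(t^{-\eps})$. By Theorem~\ref{thm:digit}, eventually
\begin{equation}\label{eq:exact}
\sum_{j=1}^e\lambda_jY_j(\tau;p;\gamma)=0 .
\end{equation}

\emph{Step 3: conjugation.}
Let $\psi$ be an automorphism of $\overline{\Q}$ that fixes $\theta$.
It fixes every $p_j$ and $\gamma_j$. It sends $\tau$ to $\pm\tau$, with
the same sign at every index. Apply $\psi$ to \eqref{eq:exact}, divide
by $(\pm\tau)^{e-1}$, and pass to the limit. We have
\[
\bigl(p_j/(\pm\tau)^j\bigr)_j\to(\pm\xi,1,0,\dots,0),
\]
and $\gamma_j/\tau^{j-2}\to0$ for $j\geq3$. By homogeneity only the
term $j=e$ survives. It gives $h^\psi(\pm\xi)=0$, where $h^\psi$ is the
polynomial $h$ of Lemma~\ref{lem:h} with $\psi$ applied to its
coefficients.

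As $h$ is odd, it therefore vanishes at both $\psi^{-1}\xi$ and
$-\psi^{-1}\xi$. If $K_e$ were irreducible over $\Q(\theta)$, these
numbers would run through all $e$ roots of $H_e$ as $\psi$ varies. This
is impossible, since $h\neq0$ and $\deg h<e$. By Lemma~\ref{lem:irr}
and Schur's theorem, we conclude that $e=4$ and $\theta\notin\Q$.

\emph{Step 4: the remaining case.}
Now the minimal polynomial of $\theta$ is $s^2-\theta^2$ or
$s^4-\theta^4$, so $-\theta$ is a conjugate of $\theta$. Write
$a\phi(a)=\sum_{j=1}^4\lambda_j'a^j$, where $\lambda_4'=1$. Since
$\sum_ia_i\phi(a_i)=O(n^{1-\eps})$, equation \eqref{eq:P} gives
$\sum_j\lambda_j'\nu_j=O(t^{-2\eps})$. By Theorem~\ref{thm:digit},
eventually
\[
\sum_{j=1}^4\lambda_j'Y_j(X;P;0)=0,
\]
where the $Y_j$ are now the rational polynomials belonging to
$(\xi,\gamma_2)=(1,0)$. Replace $X$ by its conjugate $-X$, divide by
$X^3$, and pass to the limit. This gives $Y_4(-1;(1,0,0,0);0)=0$.

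We compute this number directly. We have
\[
E_4=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4 .
\]
With $s=T+1$, the system \eqref{eq:sys} says that
\[
E_4(1+s,\,y_2s,\,y_3s,\,y_4s)-(s-1)^4
\]
is constant. The coefficients of $s^3$, $s^2$ and $s$ give, in turn,
$y_2=4/3$, $y_3=4/3$ and $y_4=16/9\neq0$. This contradiction completes
the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Over bounded alphabets the radius is bounded by Lemma~\ref{lem:div}. So
Theorems~\ref{thm:odd} and~\ref{thm:even} combine as follows.

\begin{corollary}\label{cor:main}
Fix $q$. With finitely many exceptions, a perfect code of radius
$e\geq2$ with $q_1<q_n\leq q$ has $e$ even and uses at least $e$
distinct alphabet sizes.
\end{corollary}

For many choices of alphabets, this covers every radius above two.

\begin{corollary}\label{cor:small}
In each of the following cases, there are only finitely many perfect
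codes with $q_1<q_n$ and radius $e\geq3$:
\begin{enumerate}
\item the $q_i$ belong to a fixed set of at most three integers;
\item the $q_i$ are powers of two not exceeding $2^{12}$;
\item the $q_i$ are less than $120$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
A sufficiently long code has even radius $e\geq4$ and at least $e$
frequent sizes. This settles the first case.

In the second case, the frequent sizes are congruent modulo $e+1$. The
order of $2$ modulo $e+1$ is $4$ for $e=4$, and at least $3$ for
$e\geq6$. So the largest size is at least $2^{13}$.

In the third case, Lemma~\ref{lem:div} shows that the frequent sizes
have the same prime divisors. It also shows that their differences are
divisible by $e+1$ and by every prime factor of the coprime number
$e/2+1$. For $e\geq8$ they would span at least $7\cdot18=126$. The
remaining radii need four sizes congruent modulo $15$, or six sizes
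congruent modulo $7$. The classes of integers below $120$ with the same
prime divisors and at least four members are
\begin{gather*}
\{2,4,8,16,32,64\},\quad\{3,9,27,81\},\\
\{6,12,18,24,36,48,54,72,96,108\},\\
\{10,20,40,50,80,100\},\quad\{14,28,56,98,112\}.
\end{gather*}
None of them contains such a subset.
\end{IEEEproof}

We have not excluded infinite families of even radius $e$ over bounded
alphabets with $e$ or more frequent sizes. The first such case is $e=2$
with two sizes, as in the binary and octal example of
Section~\ref{sec:intro}. It also remains open whether a perfect mixed
code of odd radius $e\geq3$ exists within the range
$n\leq C_eq_n^4$, and whether Theorem~\ref{thm:even} can be made
effective.

\appendix

\subsection{Digits and the Subspace Theorem}

We use Schlickewei's form of Schmidt's Subspace Theorem
\cite{Schl,Bil}, in the following special case. Here $|\cdot|_\ell$ is
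the $\ell$-adic absolute value, with $|\ell|_\ell=1/\ell$.

\begin{theorem}\label{thm:subspace}
Let $S$ be a finite set of primes and let $\delta>0$. Let
$\Lambda_1,\dots,\Lambda_D$ be linearly independent linear forms in
$D\geq2$ variables with algebraic coefficients. Then the nonzero
$m\in\Z^D$ satisfying
\[
\prod_{k=1}^D\Bigl(|\Lambda_k(m)|\prod_{\ell\in S}|m_k|_\ell\Bigr)
\leq\|m\|_\infty^{-\delta}
\]
lie in finitely many proper subspaces of $\Q^D$.
\end{theorem}

The simplest case of Theorem~\ref{thm:digit}, in which the only digit
is the distance from an algebraic multiple of $t$ to an integer and
$g(v)=v$, is due to Ridout \cite{Rid}. Choosing bases adapted to
filtrations, as we do below, is the method of Corvaja and Zannier
\cite{CorZan}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:digit}]
Put $z_j\deq v_j+F_j(t,v_1,\dots,v_{j-1})$. For this proof, give $t$
weight $1$, and successively give $v_j$ and $z_j$ a common positive
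integer weight that is at least the weighted degree of $F_j$. Neither
the triangular substitution from $(t,v)$ to $(t,z)$ nor its inverse
raises weighted degrees. So the monomials of weight at most $i$ in
$(t,v)$ and those in $(t,z)$ span the same $\overline{\Q}$-space of
sequences, which we call $M_i$. Fix $W\geq1$ with $g(v)\in M_W$.

Suppose that $g(v)\neq0$ at infinitely many indices. Among the infinite
sets of such indices, restrict to one on which $D\deq\dim M_W$ is
least. Then no nonzero element of $M_W$ vanishes infinitely often,
because restricting to its zeros would lower $D$. Also $D\geq2$, since
$1,t\in M_W$.

Put $D_i\deq\dim t^iM_{W-i}$ and $\Sigma\deq D_1+\dots+D_W$. Consider
the chain
\[
t^WM_0\subseteq t^{W-1}M_1\subseteq\dots\subseteq M_W .
\]
Build a basis $m_1,\dots,m_D$ of $M_W$ along this chain, extending at
each stage by $t^i$ times monomials in $(t,z)$. These are integer
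sequences, and at least $D_i$ of them are divisible by $t^i$. Hence
\begin{equation}\label{eq:padic}
\prod_k\prod_{\ell\in S}|m_k|_\ell\leq t^{-\Sigma},\qquad
1\leq\|m\|_\infty=O(t^W).
\end{equation}

Next, let $V_i$ be spanned by the monomials in $(t,v)$ that have weight
at most $W$ and degree less than $i$ in $t$. Its elements are
$O(t^{i-1})$. For $1\leq i\leq W$ we have $V_i+t^iM_{W-i}=M_W$, so
$V_i$ has codimension at most $D_i$. Build a second basis of $M_W$
along the chain $V_1\subseteq\dots\subseteq V_{W+1}=M_W$, starting with
$g(v)\in V_1$. Its elements can be written as
$\Lambda_1(m),\dots,\Lambda_D(m)$, where the $\Lambda_k$ are linearly
independent forms with algebraic coefficients. At most $D_i$ of these
elements lie outside $V_i$, and the first is $O(t^{-\delta})$. So
\begin{equation}\label{eq:arch}
\prod_k|\Lambda_k(m)|=O(t^{\Sigma-\delta}).
\end{equation}

By \eqref{eq:padic} and \eqref{eq:arch}, the inequality of
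Theorem~\ref{thm:subspace} eventually holds with $\delta/(2W)$ in place
of $\delta$. So some nontrivial rational combination of
$m_1,\dots,m_D$ vanishes infinitely often, a contradiction.
\end{IEEEproof}

\subsection{Expansions of the power sums}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bounded}]
Dividing $E_e(p)=d_0\tau^e$ by $\tau^e$ gives
\[
E_e(p_1/\tau,\gamma_2,0,\dots,0)=d_0+O(1/\tau).
\]
Since $p_1/\tau\to\xi$ and $c_1\neq0$, the sequence $v_1=p_1-\xi\tau$
is bounded.

Suppose that $v_1,\dots,v_j$ are bounded, where $j<e$. Then so are
$y_1,\dots,y_{j+1}$. Keep these values, replace all other $y_i$ and
$v_i$ by $0$, and let $\tilde p$ be the vector then given by the first
line of \eqref{eq:sys}. By \eqref{eq:dj}, the coefficients
$d_1,\dots,d_j$ still vanish, and the remaining ones are bounded. So
\[
E_e(p)-E_e(\tilde p)=O(\tau^{e-j-1}).
\]
The first $j$ entries of $p-\tilde p$ vanish, the next one is
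$v_{j+1}$, and all of them are $O(\tau)$. On the segment from $p$ to
$\tilde p$ we have $\partial_iE_e=(c_i+o(1))\tau^{e-i}$. The mean value
theorem gives
\[
(c_{j+1}+o(1))\,\tau^{e-j-1}v_{j+1}=O(\tau^{e-j-1}).
\]
Hence $v_{j+1}$ is bounded, and the claim follows by induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:h}]
Since $Y_e$ has weight $e-1$, we have $\deg h<e$. For $\gamma=0$ and
$\tau=1$, the system \eqref{eq:sys} describes the unique curve of the
form
\begin{gather*}
r_1(T)=\xi T+v_1,\qquad r_2(T)=T^2+y_2T+v_2,\\
r_j(T)=y_jT+v_j\quad(j\geq3)
\end{gather*}
that passes through $(s,1,0,\dots,0)$ at $T=1$ and on which $E_e$ is
constant. The curve $((-1)^jr_j(2-T))_j$ has the same form. It passes
through $(-s,1,0,\dots,0)$ at $T=1$, and $E_e$ is constant on it. Its
last coordinate has slope $-y_e$, so $h(-s)=-h(s)$.

At $s=\xi$ the solution of \eqref{eq:sys} is zero. For $\gamma=0$, the
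polynomials $\Psi_j$ in \eqref{eq:dj} have no linear terms, by
homogeneity. Differentiating \eqref{eq:sys} with respect to $s$ at
$s=\xi$ therefore gives
\[
v_1'=1,\quad c_{j+1}y_{j+1}'=-c_jv_j',\quad v_{j+1}'=-y_{j+1}'
\]
for $1\leq j<e$. Thus $h'(\xi)=-c_1/c_e\neq0$.
\end{IEEEproof}

\subsection{Hermite polynomials over radical fields}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:irr}]
By Schur's theorem, $K_e$ is irreducible over $\Q$. Suppose it has a
proper monic irreducible factor $A$ over $\Q(\theta)$. The coefficients
of $A$ are algebraic integers, and they generate a totally real field
$F\neq\Q$.

Let $r\deq[\Q(\theta):F]$. The norm of $\theta$ over $F$ is real and
has absolute value $\theta^r$. So $\theta^r\in F$, and comparing
degrees gives $F=\Q(\theta^r)$. The conjugates of $\theta^r$ are real
and have equal absolute values, so $F$ is quadratic. Hence
$K_e=A\bar A$, where $\bar A$ is the conjugate of $A$. In particular
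$4$ divides $e$, and $e\geq8$.

By Bertrand's postulate there is a prime $\ell$ with $e/2<\ell<e-2$.
Put $k\deq e-\ell$, which is odd and satisfies $3\leq k<\ell$. The
coefficients of $H_\ell$ are $\pm\ell!/(2^i\,i!\,(\ell-2i)!)$, so
$H_\ell\equiv s^\ell\pmod\ell$. By \eqref{eq:herm},
\[
A(s^2)\bar A(s^2)=H_e(s)\equiv s^\ell H_k(s)\pmod\ell .
\]
Also by \eqref{eq:herm}, $H_k$ and $H_k'$ are coprime modulo $\ell$.
Thus, modulo $\ell$, the polynomial $H_e$ is divisible by $s^{\ell+1}$
and has a simple root.

Let $\mathfrak l$ be a prime of $F$ above $\ell$. If $\ell$ ramifies,
then $A\equiv\bar A\pmod{\mathfrak l}$, which contradicts the existence
of a simple root. Otherwise
$A(0)\bar A(0)=\pm1\cdot3\cdots(e-1)$ has $\mathfrak l$-adic valuation
$1$. Then one of $A(s^2)$ and $\bar A(s^2)$ is coprime to $s$ modulo
$\mathfrak l$, and so the other is divisible by $s^{\ell+1}$. This is
impossible, since both are monic of degree $e/2<\ell$.
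\end{IEEEproof}

\end{document}
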